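# Tight Error Bounds for Nearest-Neighbor Partial-Label Learning with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

A reject option is only useful if the predictions it accepts are rarely wrong. We determine the worst-case error of DST-PLL, the nearest-neighbor reject option for partial labels of Fuchs, Kalinke, and Böhm. The error is the probability of accepting a label outside the test instance's candidate set. We consider $k\ge2$ neighbors, $l\ge3$ classes, $n\ge3k^2$ training instances, and all distributions whose features have a density on $\mathbb R^d$. At the default threshold, the worst-case error has order $\min\{l,\sqrt k\}/k$ for $d=1$ and $\min\{1,\tau_dl/k\}$ for $d\ge2$, where $\tau_d$ is the strict kissing number. At the much stricter threshold $1-2^{-\varepsilon k}$, it has order

$$\frac{\min\{l,k\}^{1-1/\lceil d/2\rceil}}{k}$$

for fixed $d$, fixed $0<\varepsilon<1/\lceil d/2\rceil$, and large $k$. The lower bounds hold for every learner that keeps the rule's reliably correct acceptances at the same sample size. If acceptances need only be kept approximately and as $n\to\infty$, a mutual-neighbor variant has error at most $4/k$.

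## 1 Introduction

Annotators often narrow an instance down to a few classes without settling on one. Partial-label learning (PLL; Hüllermeier & Beringer, 2006; Cour et al., 2011) trains classifiers on such candidate sets. Since mistakes can be costly, Fuchs et al. (2025) add a reject option. Their method, DST-PLL, combines the candidate sets of the $k$ nearest neighbors with Yager's rule. It accepts a label whose belief exceeds the plausibility of every other label. In their experiments, accepted predictions are rarely wrong.

However, their guarantee for the reject option concerns the credal set that the method constructs. It does not bound the error under the data distribution. We ask what the best such bound is and how far a stricter threshold, or another learner, can improve it.

For a fixed distribution and $n\to\infty$, the error turns out to be at most $1/(k+1)$. The worst case at a given sample size is different. A training instance with several candidates can support mistakes on several labels at once, and the geometry of balls in $\mathbb R^d$ decides how often this happens.

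**Contributions.** We assume that the features have a density, and we count an accepted label as wrong if it is not a candidate.

- *Default threshold.* For $k\ge2$ and $n\ge3k^2$, we determine the worst-case error up to absolute constants for all $d$ and $l$ (Theorem 4.2). With many classes, it has order $1/\sqrt k$ on the line and does not decay in the plane.
- *Strict thresholds.* For fixed $d$ and $0<\varepsilon<1/\lceil d/2\rceil$, large $k$, and $n\ge3k^2$, we determine its order at the threshold $1-2^{-\varepsilon k}$ (Theorem 4.3). With many classes, it is $k^{-1/\lceil d/2\rceil}$. The lower bounds of both theorems apply to all learners that keep the rule's acceptances in the sense of Definition 3.1.
- *Algorithm.* A mutual-neighbor variant has error at most $4/k$. As $n\to\infty$, it at most doubles DST-PLL's probability of not returning a given label, up to an additive $32/k$. No learner with this property has worst-case error $o(1/k)$ (Theorem 4.5).

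**Structure of the paper.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs, auxiliary results, and the two external theorems we use.

## 2 Related Work

We review guarantees for PLL in Section 2.1 and for reject options in Section 2.2.

### 2.1 Partial-Label Learning

Hüllermeier & Beringer (2006) let the nearest neighbors vote for their candidates. Cour et al. (2011) and Liu & Dietterich (2014) prove guarantees under a bound on the ambiguity degree, that is, the probability that a given false label is a candidate. Errandonea et al. (2026) prove consistency and distribution-dependent rates for an adaptive nearest-neighbor rule when the most probable label is also the most frequent candidate. These results concern classification without rejection.

Our work is closest to Fuchs et al. (2025), whose rule and error measure we adopt. Apart from Proposition 4.6, we do not restrict the ambiguity. This generality matters for their instance-dependent noise, which always adds the most likely false label.

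### 2.2 Reject Options

Hellman (1970) extends the asymptotic analysis of Cover & Hart (1967) to nearest-neighbor rules that reject. Balsubramani et al. (2019) give finite-sample bounds for an abstaining rule in terms of local properties of the distribution. Conformal prediction (Vovk et al., 2005) can enforce any error level by rejecting often enough. Our lower bounds identify the level below which any such method must give up predictions that DST-PLL reliably gets right. We know of no earlier tight distribution-free bounds for a nearest-neighbor reject option in PLL.

Several of our tools are classical:

- Counting how often a point serves as a neighbor goes back to Stone (1977); Miller et al. (1997) use kissing numbers for this.
- The repeated use of separators follows Lipton & Tarjan (1980).
- Hiding labels on rarely sampled regions is a standard lower-bound device (Devroye et al., 1996).
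- Skew lines are a known source of large Delaunay triangulations (see Erickson, 2003).
- Mutual neighbors are due to Gowda & Krishna (1979).

## 3 Problem Statement and Notations

This section defines the error, the rule under study, and the learners we compare it with.

### 3.1 Partial-Label Learning with Reject Option

Let $\mathcal Y=[l]$ with $l\ge3$. A distribution $\mathbb P$ generates features $X\in\mathbb R^d$, a true label $Y$, and a candidate set $S\subseteq\mathcal Y$ with $Y\in S$. Throughout, $X$ has a Lebesgue density and distances are Euclidean, so ties have probability zero. An instance *misses* a label that is not among its candidates.

A learner $\Lambda$, possibly randomized, sees $n$ independent copies of $(X,S)$. At a query $x$, it returns a singleton $\{y\}$ (accept) or $\emptyset$ (reject). Its error is

$$\operatorname{err}(\Lambda)=\Pr\big[\Lambda(X)\neq\emptyset,\ \Lambda(X)\cap S=\emptyset\big],$$

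taken over the training data and an independent test instance. This is the error of Fuchs et al. (2025) under the minimum loss, averaged over training sets. It is not conditioned on acceptance. Since $Y\in S$, our lower bounds also hold for the probability of accepting a label other than $Y$.

We write $\tau_d$ for the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than one. We have $\tau_1=2$ and $\tau_2=5$, and $\tau_d$ grows exponentially in $d$.

### 3.2 The Dempster-Shafer Reject Option

Let $s_1,\dots,s_k$ be the candidate sets of a test instance's nearest neighbors. DST-PLL lets neighbor $i$ put mass $1/2$ on $s_i$ and $1/2$ on $\mathcal Y$. For a uniformly random subset $J\subseteq[k]$, define

$$q(A)=\Pr\Big[\bigcap_{i\in J}s_i=A\Big],$$

where the intersection over $J=\emptyset$ is $\mathcal Y$. Yager's rule (Yager, 1987) moves the mass $q(\emptyset)$ to $\mathcal Y$. If $N_z$ neighbors miss label $z$, the resulting belief and plausibility are

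$$\operatorname{bel}(\{z\})=q(\{z\}),\qquad \operatorname{pl}(\{z\})=2^{-N_z}+q(\emptyset).$$

With $w(y)=\min_{z\ne y}N_z$, the method's score is therefore

$$\Delta(y)=\operatorname{bel}(\{y\})-\max_{z\ne y}\operatorname{pl}(\{z\})=q(\{y\})-q(\emptyset)-2^{-w(y)}.\tag{1}$$

Only the label of highest belief can have a positive score. For $\varepsilon\ge0$, let $\Gamma_\varepsilon$ accept $y$ if $\Delta(y)>1-2^{-\varepsilon k}$ and reject if no label qualifies. Thus $\Gamma_0$ is DST-PLL, and increasing $\varepsilon$ moves along its reject trade-off curve.

### 3.3 Competing Learners

Rejecting everything gives zero error, so a lower bound must require some acceptances.

**Definition 3.1.** A learner $\Lambda$ *keeps the acceptances* of $\Gamma_\varepsilon$ at sample size $n$ if, for every $\mathbb P$, every $y$, and $\mathbb P_X$-almost every $x$ with $\mathbb P(Y=y\mid X=x)=1$,

$$\Pr[\Gamma_\varepsilon(x)=\{y\}]\ge0.9\quad\Longrightarrow\quad\Pr[\Lambda(x)=\{y\}]\ge0.5.$$

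Such a learner may use the whole training set in any way. We set

$$E_\varepsilon=\sup_{\mathbb P}\operatorname{err}(\Gamma_\varepsilon),\qquad E^*_\varepsilon=\inf_\Lambda\sup_{\mathbb P}\operatorname{err}(\Lambda),$$

with the infimum over these learners. As $\Gamma_\varepsilon$ is one of them, $E_\varepsilon^*\le E_\varepsilon$.

## 4 Our Results

Section 4.1 describes which neighborhoods are accepted. Sections 4.2 and 4.3 give the matching bounds. Sections 4.4 and 4.5 show how a weaker requirement or a stronger assumption reduces the error.

### 4.1 Accepted Neighborhoods

**Lemma 4.1.** *At a test instance, the following hold:*

*(i) If $\Gamma_\varepsilon$ accepts $y$, then $N_y=0$ and $w(y)>\varepsilon k+1$.*

*(ii) Suppose $N_y=0$ and there are $b$ groups of at least $t$ neighbors each, such that every $z\ne y$ is missed by all members of some group. Then $\Delta(y)\ge1-(b+1)2^{-t}$.*

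By (i), DST-PLL requires unanimity. For example, it rejects when nine neighbors have the set $\{1\}$ and one has $\{2\}$. On precisely labeled data, it thus rejects at least as often as the majority-vote rule, contrary to a remark of Fuchs et al. (2025, Section 4.2). It also requires every competing label to be missed twice, which is what drives our bound on the line.

### 4.2 The Default Threshold

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all $l\ge3$, $k\ge2$, and $n\ge3k^2$, the following hold:*

*(i) If $d\ge2$, then*
$$c\min\{1,\tau_dl/k\}\le E_0^*\le E_0\le\min\{1,\tau_dl/k\}.$$

*(ii) If $d=1$, then*
$$c\,\frac{\min\{l,\sqrt k\}}k\le E_0^*\le E_0\le41\,\frac{\min\{l,\sqrt k\}}k.$$

In two or more dimensions, one cluster of training instances can support $\tau_d$ mistakes per label. On the line, overlapping neighborhoods that accept different labels must fit tightly between instances that miss those labels. Sampling changes the number of instances in a neighborhood by about $\sqrt k$, which limits how many such fits occur.

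### 4.3 Strict Thresholds

A natural remedy is to raise the threshold. For $\varepsilon>0$, every competing label must be missed by a constant fraction of the neighbors. The next theorem shows that this removes the dependence on $l$ on the line and in the plane. In higher dimensions, within the stated range of $\varepsilon$, it only lowers the exponent.

**Theorem 4.3.** *Let $d\ge1$, $p=\lceil d/2\rceil$, and $0<\varepsilon<1/p$. There are positive constants $c,C,k_0$, depending only on $d$ and $\varepsilon$, such that, for all $l\ge3$, $k\ge k_0$, and $n\ge3k^2$,*

$$c\,\frac{\min\{l,k\}^{1-1/p}}k\le E_\varepsilon^*\le E_\varepsilon\le C\,\frac{\min\{l,k\}^{1-1/p}}k.$$

For $l\ge k$, the order is $1/k$ in dimensions one and two, $k^{-1/2}$ in dimensions three and four, and $k^{-1/3}$ in dimensions five and six. The lower bound also covers every smaller threshold, since lowering the threshold keeps all acceptances.

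**Example 4.4** (Three dimensions). Let the labels be the $m^2$ pairs of a shape and a color. Place $m$ clusters along a line, each revealing only a shape. Place $m$ more along a skew line, each revealing only a color. Every shape and color have a ball that touches exactly their two clusters. A query at its center sees overwhelming evidence for that pair. Hence $O(mk)$ training instances support $m^2$ different confident predictions. If $m^2$ is a small multiple of $k$, all of them can be wrong at once, giving an error of order $m/k$.

### 4.4 A Mutual-Neighbor Reject Option

In these constructions, many queries rely on the same training instances. We can prevent this by evaluating DST-PLL at the neighbors of the query.

**Algorithm 1** (Mutual DST-PLL, denoted $\Lambda_{\mathrm{mut}}$).

1. Find the $h=\lfloor k/2\rfloor$ training instances nearest to the query $x$.
2. For each such instance $v$, run $\Gamma_0$ at the location of $v$ as at a test instance, so that $v$ is its own first neighbor.
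3. Say that $v$ *vouches* for $y$ if this run accepts $y$ and $x$ is no farther from $v$ than the $k$-th neighbor of $v$.
4. Accept $y$ if more than $h/2$ instances vouch for it. Otherwise, reject.

**Theorem 4.5.** *Let $k\ge4$. For all $d$ and $l$, the following hold:*

*(i) $\operatorname{err}(\Lambda_{\mathrm{mut}})\le4/k$ for every $\mathbb P$ and $n\ge k$.*

*(ii) For every $\mathbb P$, every $y$, and $\mathbb P_X$-almost every $x$,*
$$\limsup_{n\to\infty}\Pr[\Lambda_{\mathrm{mut}}(x)\ne\{y\}]\le2\lim_{n\to\infty}\Pr[\Gamma_0(x)\ne\{y\}]+\frac{32}k.$$

*(iii) If $k\ge128$, there is a $\mathbb P$ under which every learner satisfying (ii) has $\liminf_{n\to\infty}\operatorname{err}\ge1/(20k)$.*

Part (ii) is an asymptotic requirement, so (i) does not conflict with our lower bounds. Whenever those bounds exceed $4/k$, Algorithm 1 must give up some reliable acceptances at finite $n$.

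### 4.5 Bounded Ambiguity

Our constructions use false labels that are always candidates in some region. Bounding the ambiguity confines the effect of $l$ to a term that is exponentially small in $k$, and it yields a guarantee for the true label.

**Proposition 4.6.** *Suppose $\mathbb P(z\in S\mid X,Y)\le\gamma<1$ whenever $z\ne Y$. For every $n\ge k$, the probability that $\Gamma_0$ accepts a label other than $Y$ is at most*

$$\frac{2\tau_d}{(1-\gamma)k}+l\gamma^{k/2}.$$

## 5 Conclusions

We have determined the order of DST-PLL's worst-case error at its default threshold and at a range of thresholds exponentially close to one. No learner that keeps its acceptances improves on these orders. Under an asymptotic acceptance requirement, mutual neighbors attain the optimal order $1/k$.

Our results are worst-case statements, and we have not evaluated Algorithm 1 empirically. We leave open the exact order at intermediate thresholds and, for $d\ge3$, at $\varepsilon\ge1/\lceil d/2\rceil$.

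## References

- A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.
- T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 12, 2011.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 13, 1967.
- L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- K. Dutta, E. Ezra, and A. Ghosh. Two proofs for shallow packings. *Discrete Comput. Geom.*, 56, 2016.
- J. Erickson. Nice point sets can have nasty Delaunay triangulations. *Discrete Comput. Geom.*, 30, 2003.
- N. Errandonea, S. Mazuelas, J. Lozano, and S. Dasgupta. Learnability with partial labels and adaptive nearest neighbors. *AISTATS*, 2026. arXiv:2603.15781.
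- T. Fuchs, F. Kalinke, and K. Böhm. Partial-label learning with a reject option. *TMLR*, 2025. arXiv:2402.00592.
- K. Gowda and G. Krishna. The condensed nearest neighbor rule using the concept of mutual nearest neighborhood. *IEEE Trans. Inf. Theory*, 25, 1979.
- M. Hellman. The nearest neighbor classification rule with a reject option. *IEEE Trans. Syst. Sci. Cybern.*, 6, 1970.
- E. Hüllermeier and J. Beringer. Learning from ambiguously labeled examples. *Intell. Data Anal.*, 10, 2006.
- R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9, 1980.
- L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.
- G. Miller, S.-H. Teng, W. Thurston, and S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44, 1997.
- N. Mustafa. A simple proof of the shallow packing lemma. *Discrete Comput. Geom.*, 55, 2016.
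- C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- R. Yager. On the Dempster-Shafer framework and new combination rules. *Inf. Sci.*, 41, 1987.

## A Proofs

This section proves the results in the order in which they were stated, using the lemmas of Appendix B.

For the upper bounds, we pool the test instance with the training data into a sample of $n+1$ points. A point $i$ is *bad* if the rule, trained on the other points, accepts a label $\hat y_i$ that $i$ misses. By exchangeability,

$$\operatorname{err}=\frac{\mathbb E[\text{number of bad points}]}{n+1}.\tag{2}$$

Let $B_i$ be the closed ball centered at $x_i$ through its $k$-th neighbor, and let $W_i$ be the set of $k+1$ sample points in $B_i$.

### A.1 Proof of Lemma 4.1

**Part (i).** Suppose neighbor $i$ misses $y$. Every $J$ with intersection $\{y\}$ omits $i$, and $J\cup\{i\}$ has empty intersection. Thus $q(\emptyset)\ge q(\{y\})$, and (1) gives $\Delta(y)<0$. So acceptance requires $N_y=0$.

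A label $z\ne y$ with $N_z=w(y)$ lies in the random intersection with probability $2^{-w(y)}$. Hence $q(\{y\})\le1-2^{-w(y)}$ and $\Delta(y)\le1-2^{1-w(y)}$. Acceptance therefore requires $w(y)>\varepsilon k+1$.

**Part (ii).** We have $q(\emptyset)=0$ and $w(y)\ge t$. The intersection is $\{y\}$ whenever $J$ meets every group, which has probability at least $1-b2^{-t}$. Now apply (1). ∎

### A.2 Proof of Theorem 4.2

Every bad point has $k$ neighbors. By Lemma B.1, every point is a neighbor of at most $\tau_dl$ bad points. Thus (2) gives $E_0\le\tau_dl/k$ in every dimension.

For $k<2000$, both lower bounds follow from Lemma B.4 by taking $c$ small. In the two constructions below, we assume $k\ge2000$.

**Part (i), lower bound.** We build a configuration as defined in Appendix B.2. Choose unit vectors $u_1,\dots,u_{\tau_d}$ with pairwise distances greater than one, and unit vectors $u_j'\perp u_j$. For small $\delta,\eta>0$, consider these sites:

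| Site | Location | Candidate set | Weight |
|---|---|---|---|
| hub | $0$ | $\mathcal Y$ | $2k$ |
| decoy $x_{j,y}$ | $u_j+\delta y u_j'$ | $\mathcal Y\setminus\{y\}$ | $1/4$ |
| witness $b^+_{j,z}$ | $2u_j+\eta\big(\delta(z-\tfrac12)u_j+u_j'\big)$ | $\{z,\dots,l\}$ | $50$ |
| witness $b^-_{j,z}$ | $2u_j-\eta\big(\delta(z+\tfrac12)u_j+u_j'\big)$ | $\{1,\dots,z\}$ | $50$ |

For $j'\ne j$, both $u_{j'}$ and $2u_{j'}$ are at distance greater than one from $u_j$. So, for small $\delta$ and $\eta$, all sites with index $j'$ are strictly farther from $x_{j,y}$ than the hub. Expanding the squares gives

$$\|x_{j,y}\|^2-\|x_{j,y}-b_{j,z}^\pm\|^2=2\eta\delta\big(\pm(y-z)+\tfrac12\big)+O(\eta^2).$$

Fix $\delta$ and then take $\eta$ small. A witness with index $j$ is now strictly closer to $x_{j,y}$ than the hub if its set contains $y$, and strictly farther otherwise. Consequently, every site other than $x_{j,y}$ that misses $y$ is strictly farther than the hub.

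Keep the hub, $M=\min\{\tau_dl,\lfloor k/400\rfloor\}$ decoys, and the witnesses $b^\pm_{j,y}$ of each kept decoy $x_{j,y}$. The sites other than the hub have total weight at most $k/3$.

Reveal a decoy $x_{j,y}$. By Chebyshev's inequality, the following hold in its copy with joint probability at least $0.9$:

- The hub has at least $k$ training points.
- The other sites together have fewer than $k$.
- Each of $b^\pm_{j,y}$ has at least two.

Then no neighbor of a query in the decoy misses $y$, and all points of both witnesses are neighbors. Their sets intersect in $\{y\}$, so Lemma 4.1(ii) gives $\Delta(y)\ge1/4$. By (5), $E_0^*\ge M/(96k)$.

**Part (ii), lower bound.** Let $X$ be uniform on $[0,n]$. Put $a=10\sqrt k$ and $g=\max\{3a,3k/l\}$, so that $g\le k$ and $2a<k/2$. For $j\in\mathbb Z$, give the center $c_j=jg$ the label $y_j\equiv j\pmod l$. Distinct centers with equal labels are at least $3k$ apart.

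For $c_j\in[k,n-k]$, let $D_j=[c_j,c_j+1/4]$ be a decoy with set $\mathcal Y\setminus\{y_j\}$. Outside the decoys, let

$$S(x)=\{y_j:|x-c_j|\le k/2+a\}.$$

Reveal $D_j$ and fix $x\in D_j$. Let $Z^\pm$ consist of the points $x'$ outside the decoys with $k/2-2a<\pm(x'-c_j)<k/2-a$. Each zone has length at least $a-1/4$.

By Chebyshev's inequality, with probability at least $0.9$, the distance from $x$ to its $k$-th neighbor is within $a-1$ of $k/2$ and each zone has at least two training points. Then no neighbor misses $y_j$, and all training points in the zones are neighbors.

Since $g\ge3a$, candidates in $Z^-$ come only from centers in $(c_j-k,c_j]$. Likewise, candidates in $Z^+$ come only from centers in $[c_j,c_j+k)$. So every label other than $y_j$ is absent from one entire zone, and Lemma 4.1(ii) gives $\Delta(y_j)\ge1/4$.

There are at least $n/(2g)$ decoys. Lemma B.3 yields

$$E_0^*\ge\frac1{32g}\ge\frac{\min\{l,\sqrt k\}}{960k}.$$

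**Part (ii), upper bound.** As $\tau_1=2$, it remains to show $E_0\le41/\sqrt k$. Let $A_m$ be the event that the $m$ nearest neighbors of the test instance single out a label outside $S$, as defined in Appendix B.1. Lemma 4.1 gives $\operatorname{err}(\Gamma_0)\le\Pr[A_k]$. We first bound a weighted sum of the probabilities $\Pr[A_m]$ and then show that it cannot concentrate at $m=k$.

Let $U_m$ be the $\mathbb P_X$-mass of the ball centered at $X$ through its $(m+1)$-th neighbor. Define the non-increasing weight

$$\omega(u)=1+\frac{(k-nu)_+}{\sqrt k}.$$

*Step 1: Summing over neighborhood sizes.* We claim that

$$\sum_{m=k}^{n-1}\mathbb E\big[\mathbf 1_{A_m}\,\omega(U_m)\big]\le5.\tag{3}$$

In the pooled sample, consider a pair $(i,m)$ such that $A_m$ holds with $i$ as the test instance. Point $i$ and its $m$ neighbors form a critical set of consecutive points with culprit $i$. The $m$-th neighbor $v$ is one end of this set. Charge $(i,m)$ to $v$ and to the side of $v$ on which the set lies.

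Two sets charged to the same point and side are nested. By Lemma B.2, they have the same culprit $i$. They also have the same $m$, the rank of $v$ among the neighbors of $i$. So each point is charged at most once per side.

The charged set contains $v$ and the next $k$ points on that side. Hence $U_m\ge V$, where $V$ is the mass of the interval they span. For a fixed side and a fixed position of $v$ in the sorted sample, $V$ has the $\operatorname{Beta}(k,n+2-k)$ distribution whenever these points exist. Its mean is $k/(n+2)$ and its variance is at most $k/n^2$. As $n\ge4k$,

$$\mathbb E(k-nV)_+\le\frac{2k}{n+2}+\sqrt k\le\frac12+\sqrt k.$$

Thus $\mathbb E\,\omega(V)\le5/2$. Summing over at most $2(n+1)$ positions and sides, and dividing by $n+1$, proves (3).

*Step 2: Comparing nearby sizes.* Given $(X,S)$, the variable $U_m$ has density

$$\beta_m(u)=n\binom{n-1}m u^m(1-u)^{n-1-m}.$$

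Given also $U_m=u$, the $m$ neighbors in random order are independent draws from $\mathbb P$ conditioned on the ball of mass $u$ around $X$. This conditional law does not depend on $m$. Write $f_m(u)=\Pr[A_m\mid X,S,U_m=u]$.

A label singled out by $m$ draws remains singled out unless the next draw misses it. Lemma B.2 therefore gives

$$f_{m+1}(u)\ge f_m(u)-\frac1{m+1}.$$

For $k<m+1\le k+\sqrt k$, we also have

$$\frac{\beta_{m+1}(u)}{\beta_m(u)}=1-\frac{m+1-nu}{(m+1)(1-u)}\ge1-\frac{2\omega(u)}{\sqrt k}.$$

Indeed, if $m+1-nu$ is positive, it is at most $\sqrt k\,\omega(u)$, and $u\le1/2$.

So, for each integer $0\le j\le\sqrt k/(4\omega(u))$,

$$\beta_{k+j}(u)\ge\tfrac12\beta_k(u),\qquad f_{k+j}(u)\ge f_k(u)-\frac1{4\sqrt k}.$$

There are at least $\sqrt k/(4\omega(u))$ such integers. Hence

$$\omega(u)\sum_{m=k}^{n-1}f_m(u)\beta_m(u)\ge\frac{\sqrt k}8\Big(f_k(u)-\frac1{4\sqrt k}\Big)\beta_k(u).$$

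Integrating over $u$ and $(X,S)$ and using (3) gives $\Pr[A_k]\le41/\sqrt k$. ∎

### A.3 Proof of Theorem 4.3

Put $L=\min\{l,k\}$. Constants in this proof depend only on $d$ and $\varepsilon$.

**Upper bound.** We show that every pooled sample without distance ties has $O\big((n+1)L^{1-1/p}/k\big)$ bad points. The claim then follows from (2).

*Step 1: Separating the neighborhoods.* Put $\varepsilon'=\min\{\varepsilon,1/2\}$. Call bad points $i,j$ *close* if $|W_i\setminus W_j|\le\varepsilon'k$. This relation is symmetric because $|W_i|=|W_j|$.

Suppose $\hat y_i\ne\hat y_j$. By Lemma 4.1(i), more than $\varepsilon k+1$ points of $W_i$ miss $\hat y_j$, whereas only one point of $W_j$ does. So $i$ and $j$ are not close.

If $i$ is close to $j$, it therefore has $\hat y_i=\hat y_j$, and $B_i$ contains at least half of $W_j$. By Lemma B.1, each point of $W_j$ lies in at most $\tau_d$ such balls. Thus at most $2\tau_d$ bad points, including $j$, are close to $j$. Greedy selection gives a set $F$ of pairwise non-close points that contains at least a $1/(2\tau_d)$ fraction of all bad points.

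*Step 2: Packing.* Suppose the balls of $g\ge1$ members of $F$ together cover $m$ sample points. The map $x\mapsto(x,\|x\|^2)$ turns balls into halfspaces of $\mathbb R^{d+1}$. Apply Theorem C.1 with $K=k+1$ and $\delta=\lceil\varepsilon'k\rceil$. Since $\lfloor(d+1)/2\rfloor=p$, we obtain

$$g\le C_1(m/k)^p.\tag{4}$$

For $d\le2$, we have $p=1$, and applying (4) to all of $F$ finishes the proof. Assume now that $d\ge3$.

*Step 3: Localizing.* By Lemma B.1, each point of $\mathbb R^d$ lies in at most $G=C_2L$ of the balls. Start with the balls of $F$ as one group. Whenever a group has $s>T$ balls, split it by Theorem C.2 and discard the balls that meet the separating sphere.

To pay for the discarded balls, charge $C_d(G/s)^{1/d}$ to each ball in the group. The sizes of the successive groups containing a given ball shrink by a factor of at least $(d+2)/(d+1)$. Its total charge is thus bounded by a geometric sum, which is at most $C_3(G/T)^{1/d}$.

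Take $T=(2C_3)^dG$. At least half of $F$ survives, in groups of at most $T$ balls. Balls in different groups are disjoint.

*Step 4: Summing.* Let group $t$ have $g_t$ balls covering $m_t$ sample points. Then $\sum_tm_t\le n+1$, and (4) gives

$$\frac{|F|}2\le\sum_tg_t\le T^{1-1/p}\sum_tg_t^{1/p}\le C_1^{1/p}\,T^{1-1/p}\,\frac{n+1}k.$$

As $T=O(L)$, this is the required bound.

**Lower bound.** For $p=1$, use Lemma B.4. Let $p\ge2$. Since $d\ge2p-1$, we may place all sites in a subspace $\mathbb R^{p-1}\times\mathbb R^p$.

*Step 1: Skew lines.* Let $v_1,\dots,v_p\in\mathbb R^{p-1}$ be unit vectors forming a regular simplex, and let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. Define the lines $b_j(s)=(v_j,se_j)$, $s\in\mathbb R$.

The $v_j$ are affinely independent. So, for each $t\in\mathbb R^p$, there is a unique $a(t)\in\mathbb R^{p-1}$ for which $2\langle a(t),v_j\rangle+t_j^2$ does not depend on $j$. Moreover, $a(t)\to0$ as $t\to0$. The point $x(t)=(a(t),t)$ satisfies

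$$\begin{aligned}\|x(t)-b_j(s)\|^2&=1+\|a(t)\|^2+\|t\|^2-\big(2\langle a(t),v_j\rangle+t_j^2\big)+(s-t_j)^2\\&=R(t)^2+(s-t_j)^2,\end{aligned}$$

where $R(t)$ does not depend on $j$ and tends to one as $t\to0$. Thus one sphere around $x(t)$ touches every line $j$ at $b_j(t_j)$.

*Step 2: The configuration.* Since $\varepsilon<1/p$, we can choose $\beta$ with $1/p<\beta<(1-\varepsilon)/(p-1)$. We then choose $\sigma\in(0,1)$ such that

$$p(\beta-\sigma)\ge1,\qquad(p-1)(\beta+\sigma)+2\sigma\le1-\varepsilon.$$

Let $m=\lfloor\min\{l,\sigma k\}^{1/p}\rfloor$, which is positive for large $k$. Identify $m^p$ of the labels with the tuples $y\in[m]^p$. For small $\delta>0$, place the following sites:

- For $j\in[p]$ and $i\in[m]$, a cluster at $b_j(\delta i)$ with weight $\beta k$ and set $\{y\in[m]^p:y_j=i\}$.
- For $y\in[m]^p$, a decoy at $x(\delta y)$ with weight $1/4$ and set $\mathcal Y\setminus\{y\}$.

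As $p\beta\le2$, the total weight is at most $3mk\le n$.

*Step 3: Acceptance.* Reveal the decoy of $y$. The $p$ clusters $b_j(\delta y_j)$ are equally far from it, and all other clusters are strictly farther.

For large $k$, Chebyshev's inequality shows that, with probability at least $0.9$, each of these $p$ clusters has between $(\beta-\sigma)k$ and $(\beta+\sigma)k$ training points, while the decoys of this copy together have at most $\sigma k$.

On this event, the $p$ clusters contain at least $k$ points. All neighbors of a query in the revealed decoy thus belong to these clusters or to the decoys of this copy, and none misses $y$. Each of the $p$ clusters supplies at least

$$k-\sigma k-(p-1)(\beta+\sigma)k\ge(\varepsilon+\sigma)k$$

neighbors. Their sets intersect in $\{y\}$. For large $k$, Lemma 4.1(ii) gives

$$\Delta(y)\ge1-(p+1)2^{-(\varepsilon+\sigma)k}>1-2^{-\varepsilon k}.$$

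By (5), $E_\varepsilon^*\ge m^{p-1}/(96k)$. Finally, $m\ge\frac12(\sigma L)^{1/p}$. ∎

### A.4 Proof of Theorem 4.5

**Part (i).** Let $i$ be bad for $\Lambda_{\mathrm{mut}}$, and let $v$ vouch for $\hat y_i$. The $k+1$ pooled points nearest to $v$, including $v$, are $i$ and the $k$ points used in the run at $v$. By Lemma 4.1, they form a critical set with culprit $i$.

This set depends only on $v$, and Lemma B.2 makes its culprit unique. So each point vouches for at most one bad point. Each bad point needs at least $(h+1)/2\ge k/4$ vouchers, and (2) gives the claim.

**Part (ii).** Let $\phi_s$ be the density of the measure $\mathbb P(X\in\cdot\,,S=s)$, and let $\phi=\sum_s\phi_s$. Under $\mathbb P_X$, almost every $x$ is a Lebesgue point of all $\phi_s$ and has $\phi(x)>0$.

Center the training data at such an $x$ and scale by $(n\phi(x))^{1/d}$. On every bounded set, the marked sample converges in total variation to a unit-rate Poisson process with independent marks of law $\mathbb P_{S\mid X=x}$. If the ball of radius $R$ around $x$ contains $k$ points, both rules depend only on the ball of radius $3R$. Their output probabilities therefore converge to those in the Poisson model, in which we now work.

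Let $\alpha$ be the probability that $\Gamma_0$ does not accept $y$ from $k$ independent marks. This is its failure probability at $x$ and also at each neighbor of $x$.

Let $v$ be the $j$-th neighbor of $x$, with $j\le h$, at distance $r$. The volume $V$ of $B(x,r)$ has the $\operatorname{Gamma}(j,1)$ distribution. Let $\kappa$ be the fraction of this ball covered by $B(v,r)$, which depends only on $d$. Given $v$, the number $Z$ of other training points in $B(v,r)$ is a sum of independent $\operatorname{Bin}(j-1,\kappa)$ and $\operatorname{Poi}((1-\kappa)V)$ variables. Hence

$$\mathbb EZ\le j\le k/2,\qquad\operatorname{Var}Z\le j\kappa(1-\kappa)+j(1-\kappa)+j(1-\kappa)^2\le k.$$

The distance condition in Algorithm 1 fails only if $Z\ge k-1$. This has probability at most $k/(k/2-1)^2\le16/k$. So $v$ fails to vouch for $y$ with probability at most $\alpha+16/k$. By Markov's inequality, at least half of the $h$ neighbors fail with probability at most $2\alpha+32/k$.

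In the Poisson model, the test set and the $k$ neighboring marks are independent and identically distributed. Lemma B.2 and dominated convergence therefore also give $\lim_n\operatorname{err}(\Gamma_0)\le1/(k+1)$, as stated in Section 1.

**Part (iii).** Independently of $X$, let $S=\{2\}$ with probability $1/(10k)$ and $S=\{1\}$ otherwise. Then $\Gamma_0$ accepts label 1 with probability at least $0.9$. Under (ii), a learner does so with limit inferior at least $1-0.2-32/k\ge1/2$ at almost every $x$. Fatou's lemma gives the claim. ∎

### A.5 Proof of Proposition 4.6

Let $H$ be the event that $\Gamma_0$ accepts a label $\hat y$ that is the true label of at least half of the neighbors. Given all features and true labels, a label that is true for fewer than half of them is missed by none with probability at most $\gamma^{k/2}$. By Lemma 4.1, acceptance outside $H$ thus has probability at most $l\gamma^{k/2}$.

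In the pooled sample, count the pairs $(i,v)$ in which $i$ is bad and $v$ is a neighbor with true label $\hat y_i$. By Lemma B.1, each $v$ occurs at most $\tau_d$ times. Exchangeability gives $\Pr[H,\hat y\notin S]\le2\tau_d/k$. Finally, conditioning on the training data and on $(X,Y)$ gives

$$\Pr[H,\hat y\notin S]\ge(1-\gamma)\Pr[H,\hat y\ne Y].\qquad∎$$

## B Auxiliary Results

Section B.1 provides the counting lemmas for the upper bounds. Section B.2 provides the reduction for the lower bounds.

### B.1 Overlapping Neighborhoods

**Lemma B.1.** *Consider the bad points of $\Gamma_\varepsilon$ and any $o\in\mathbb R^d$. For each label $y$, at most $\tau_d$ balls $B_i$ with $\hat y_i=y$ contain $o$. In total, at most $C_d'k$ balls $B_i$ contain $o$, where $C_d'$ depends only on $d$.*

*Proof.* Two bad points with $\hat y_i=\hat y_j=y$ both miss $y$. By Lemma 4.1, neither lies in the other's ball. If both balls contain $o$, then

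$$\|x_i-x_j\|>\max\{\|x_i-o\|,\|x_j-o\|\}.$$

So neither point equals $o$, and their angle at $o$ exceeds $60^\circ$. This proves the first claim.

For the second, cover $\mathbb R^d$ by finitely many cones with apex $o$ and angular diameter at most $60^\circ$. In one cone, consider the centers whose balls contain $o$. The ball of the farthest center contains all of them, so there are at most $k+1$. ∎

A collection of instances *singles out* $y$ if none misses $y$ and every other label is missed at least twice. A set $W$ of instances is *critical* with *culprit* $i\in W$ if $W\setminus\{i\}$ singles out a label that $i$ misses.

**Lemma B.2.** *If $W\subseteq W'$ are critical with culprits $i$ and $i'$, then $i=i'$. Consequently, among $m+1$ independent, identically distributed candidate sets, the first $m$ single out a label missed by the last with probability at most $1/(m+1)$.*

*Proof.* Let $y,y'$ be the corresponding labels. The label $y'$ is missed only once in $W'$, while every label other than $y$ is missed at least twice in $W$. So $y'=y$. The only member of $W'$ that misses this label is $i'$, so $i=i'$. The second claim follows from the case $W=W'$ and exchangeability. ∎

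### B.2 Decoys

A *decoy* with label $y$ is a region $D$ of mass $1/(4n)$ on which $S=\mathcal Y\setminus\{y\}$. *Revealing* it means changing the distribution on $D$ alone, so that $S=\{y\}$ there. In all constructions, the true label is the smallest candidate.

**Lemma B.3.** *Suppose $\mathbb P$ has $N$ disjoint decoys. Suppose that, after revealing any one of them, $\Gamma_\varepsilon$ accepts its label with probability at least $0.9$ at each of its points. Then $E_\varepsilon^*\ge N/(16n)$.*

*Proof.* Let $\Lambda$ keep the acceptances of $\Gamma_\varepsilon$, and fix a decoy $D$ with label $y$. After revealing $D$, the learner accepts $y$ with probability at least $1/2$ at almost every $x\in D$.

Couple the training sets before and after revealing. They agree unless a training point falls in $D$, which has probability at most $1/4$. So under $\mathbb P$, the learner accepts $y$ at $x$ with probability at least $1/4$. Each decoy thus contributes at least $1/(16n)$ to its error. ∎

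A *configuration* is a finite collection of distinct sites in $\mathbb R^d$, each with a candidate set and a weight. Suppose its total weight is $W\le n$ and $M$ of its sites are decoys of weight $1/4$.

To obtain a distribution, take $\lfloor n/W\rfloor\ge n/(2W)$ far-apart translated copies. Spread each site uniformly over a small ball, with mass equal to its weight divided by $n$. Put any remaining mass on a distant ball. For small enough radii, all strict inequalities between distances of sites persist.

The number of training points in a collection of sites is binomial. Its mean is their total weight, and its variance is at most that weight. If the acceptance hypothesis of Lemma B.3 holds, then

$$E_\varepsilon^*\ge\frac M{32W}.\tag{5}$$

**Lemma B.4.** *If $(1-\varepsilon)k>1$ and $n\ge3k^2$, then $E_\varepsilon^*\ge1/(192k)$.*

*Proof.* Note that $k\ge2$. Use one decoy with label 1 and one site of weight $5k$ with set $\{1\}$. By Chernoff's bound, the latter has at least $k$ training points with probability at least $1-e^{-8k/5}\ge0.9$. On this event, after revealing the decoy, all neighbors have the set $\{1\}$. Hence $\Delta(1)=1-2^{1-k}>1-2^{-\varepsilon k}$. Apply (5) with $M=1$ and $W\le6k\le n$. ∎

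## C External Theorems

This section states the two published results used in the proof of Theorem 4.3.

**Theorem C.1** (Shallow packing for halfspaces; Dutta et al., 2016, and Mustafa, 2016, with the bound of Clarkson & Shor, 1989). *Let $1\le\delta\le K\le m$ be integers. Consider a family of subsets of $m$ points in $\mathbb R^D$, each cut out by a halfspace and of size at most $K$. If all pairwise symmetric differences have size at least $\delta$, the family has at most*

$$C_D\,(m/\delta)^{\lfloor D/2\rfloor}(K/\delta)^{\lceil D/2\rceil}$$

*members, where $C_D$ depends only on $D$.*

**Theorem C.2** (Sphere separators; Miller et al., 1997). *Let $d\ge2$, and consider $s$ closed balls in $\mathbb R^d$ such that no point is interior to more than $G$ of them. There is a sphere that meets at most $C_dG^{1/d}s^{1-1/d}$ of the balls and has at most $\frac{d+1}{d+2}s$ of the remaining balls on either side. The constant $C_d$ depends only on $d$.*
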